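# Near-Optimal Gradient-Free Methods for Goldstein Stationarity in Convex Nonsmooth Stochastic Compositional Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A gradient-free method for nonsmooth stochastic compositional optimization (SCO) pays a power of the dimension $d$ because it has no gradients. It also pays a power of the Goldstein radius $\delta$ because it does not know the inner expectation. Existing bounds multiply these two costs. We ask whether this is necessary for convex problems, and show that the answer depends on the monotonicity of the outer function. If the outer function is convex and non-decreasing and the inner function is convex, finding a $(\delta,\epsilon)$-Goldstein stationary point takes $\tilde\Theta((d+\delta^{-2})\epsilon^{-2})$ function queries. The best previous bound was $\mathcal O(d^3\delta^{-2.4}\epsilon^{-4}+d^{3.5}\delta^{-2}\epsilon^{-5})$. Without monotonicity the complexity is $\tilde\Theta(d(1+\delta^{-2})\epsilon^{-2})$, even if the outer function, the inner function and their composition are all convex. Neither upper bound depends on the output dimension of the inner function.

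## 1 Introduction

Stochastic compositional optimization concerns the problem

$$\min_{x\in\mathbb R^d}\Phi(x)\triangleq f(g(x)),\qquad f(y)=\mathbb E_\xi[F(y;\xi)],\quad g(x)=\mathbb E_\zeta[G(x;\zeta)],\tag{1}$$

where $F(\cdot;\xi):\mathbb R^m\to\mathbb R$ and $G(\cdot;\zeta):\mathbb R^d\to\mathbb R^m$ are Lipschitz and only their values can be queried.

Liu, Luo and Low [1] gave finite-time guarantees for finding a $(\delta,\epsilon)$-Goldstein stationary point of (1). Their method GFCOM evaluates a large inner batch along every random direction. The cost of estimating a gradient is therefore multiplied by the cost of estimating $g$. For convex problems they assume that $f$ is convex and non-decreasing and that $G(\cdot;\zeta)$ is convex. In their analysis, monotonicity serves to make $\Phi$ and its mini-batch versions convex. This suggests the following question.

> *In convex nonsmooth SCO, must the two costs be multiplied? Does monotonicity give anything beyond convexity of the objective?*

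We answer both parts up to logarithmic factors; see Table 1.

- **With monotonicity, the costs add.** A cutting-plane method, CutCOM, uses $\tilde{\mathcal O}(d\epsilon^{-2})+\mathcal O(\delta^{-2}\epsilon^{-2})$ queries, and both terms are necessary. Once the second term dominates, the method is within a constant factor of the best method that is given gradients.
- **Without monotonicity, the costs multiply.** Every method needs $\tilde\Omega(d\delta^{-2}\epsilon^{-2})$ queries, with or without gradients. In the hard instance, $f$, $G(\cdot;\zeta)$ and $\Phi$ are all convex. A multilevel method, BranchCOM, attains this bound assuming only that $\Phi$ is convex.

**Table 1:** Function queries needed for a $(\delta,\epsilon)$-Goldstein stationary point of convex nonsmooth SCO.

| Method | Problem | Complexity | Reference |
|---|---|---|---|
| WS-GFCOM$^+$ | monotone | $\mathcal O(d^3\delta^{-2.4}\epsilon^{-4}+d^{3.5}\delta^{-2}\epsilon^{-5})$ | [1] |
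| CutCOM | monotone | $\tilde{\mathcal O}(d\epsilon^{-2})+\mathcal O(\delta^{-2}\epsilon^{-2})$ | Theorem 4.3 |
| Lower bound | monotone | $\Omega(d\epsilon^{-2}+\delta^{-2}\epsilon^{-2})$ | Theorem 6.1 |
| GFCOM$^+$ | non-monotone | $\mathcal O(d^{3.5}\delta^{-3}\epsilon^{-5})$ | [1] |
| BranchCOM | non-monotone | $\tilde{\mathcal O}(d\epsilon^{-2}+d\delta^{-2}\epsilon^{-2})$ | Theorem 5.2 |
| Lower bound | non-monotone | $\tilde\Omega(d\epsilon^{-2}+d\delta^{-2}\epsilon^{-2})$ | Theorems 6.1, 6.2 |

## 2 Related Work

This section places the results in context and credits the techniques we borrow.

### 2.1 Stochastic Compositional Optimization

Wang et al. [2] obtained convergence rates for SCO with a smooth outer function. Zhang and Lan [3] allowed nonsmooth convex layers under a monotonicity condition, and reached function gap $\rho$ with $\mathcal O(\rho^{-2})$ stochastic subgradients. Their method uses subgradients of $f$ in $\mathbb R^m$, so a direct gradient-free version would pay for $m$. For convex problems with stochastic constraints, Abronin et al. [4] prove separate lower bounds for two-point gradient information and for noise in the constraint levels. To our knowledge, the bounds of [1] are the best available for Goldstein stationarity in our setting.

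### 2.2 Stationary Points and Gradient-Free Estimation

Complexity results for Goldstein stationarity began with Zhang et al. [5]. For objectives without composition, see [6, 7, 8] for gradient-free upper bounds and [9] for a lower bound. For convex objectives, recursive regularization [10, 11] finds nearly stationary points with $\tilde{\mathcal O}(\epsilon^{-2})$ stochastic subgradients. Our outer loop is a version of this idea with the norm penalty of Ekeland [12].

Our finite differences use two smoothing scales as in [13], and symmetry as in [14]. Stochastic cutting planes followed by a selection step appear in [15]. Marsden et al. [16] observed that such cuts only need to be accurate toward a minimizer. BranchCOM combines randomized multilevel estimation [17] with the path branching that Giles and Haji-Ali [18] developed for digital options. Our last lower bound hides a direction by concentration of measure, as in [19], and reveals information rarely, as in [20].

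## 3 Preliminaries

We fix the problem class and the goal, and then introduce the estimator that both methods share.

### 3.1 Notations and Assumptions

Norms of vectors are Euclidean, $\mathbb B_r(x)$ is a closed ball, $\mathcal Jh$ is the Jacobian of $h$, and $t_+=\max\{t,0\}$.

An algorithm may draw independent seeds $\xi$ and $\zeta$, whose contents it does not see. One *query* evaluates $F(\cdot;\xi)$ or $G(\cdot;\zeta)$ at one point. As in [1], a seed may be used at several points.

**Assumption 3.1.** *We have $\mathbb E[\operatorname{Lip}(F(\cdot;\xi))^2]\le G_f^2$ and $\mathbb E[\operatorname{Lip}(G(\cdot;\zeta))^2]\le G_g^2$. Moreover, $\mathbb E\|G(x;\zeta)-g(x)\|^2\le\sigma_0^2$ for all $x$.*

**Assumption 3.2.** *The objective $\Phi$ is convex and $\Phi(x_0)-\inf\Phi\le\Delta$.*

**Assumption 3.3 (monotone case).** *The function $f$ is convex. For each coordinate $i$, either $g_i$ is affine, or $g_i$ is convex and $f$ is non-decreasing in $y_i$.*

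Assumption 5.1 of [1] implies Assumption 3.3. We write $L=G_fG_g$, assume $\epsilon\le L$, and let $\tilde{\mathcal O}$ hide powers of

$$\Lambda=\log\frac{8d(\Delta+L\delta)}{\delta\epsilon}.$$

**Normalization.** Theorems are stated in the original units. Everywhere else we replace $G$ by $G/G_g$ and $F(y;\xi)$ by $F(G_gy;\xi)/L$. This divides $\epsilon$ and $\Delta$ by $L$ and gives $G_f=G_g=1$. The noise level becomes $\sigma=\sigma_0/G_g$.

### 3.2 Convergence Criteria for Nonsmooth Functions

**Definition 3.4** ([5]). *Let $\partial_\delta\Phi(x)=\operatorname{conv}\bigcup_{u\in\mathbb B_\delta(x)}\partial\Phi(u)$. A point $x$ is $(\delta,\epsilon)$-Goldstein stationary if $\operatorname{dist}(0,\partial_\delta\Phi(x))\le\epsilon$.*

An algorithm *succeeds* if it returns such a point with probability at least $3/4$.

### 3.3 Randomized Smoothing

For a Lipschitz map $\psi$ on $\mathbb R^k$, put $\psi_a(x)=\mathbb E[\psi(x+aw)]$ with $w\sim\mathcal N(0,I_k)$. The map $\psi_a$ is smooth, has Lipschitz constant at most $\operatorname{Lip}(\psi)$, and is within $a\sqrt k\operatorname{Lip}(\psi)$ of $\psi$. For scalar $\psi$ and any scalar random variable $X$,

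$$\nabla\psi_a(x)=\mathbb E[\nabla\psi(x+aw)]=\tfrac1a\mathbb E[\psi(x+aw)w],\qquad \|\mathbb E[Xw]\|^2\le\mathbb E[X^2].\tag{2}$$

Hence $\nabla\psi_a$ is $\operatorname{Lip}(\psi)/a$-Lipschitz and $\|\nabla\psi_a\|\le\sup|\psi|/a$.

The next estimator lets one expensive base point $y\in\mathbb R^m$ serve many directions. Let $H:\mathbb R^d\to\mathbb R^m$ be a random Lipschitz map with mean $h$. Draw $H$, $\xi$, $w\sim\mathcal N(0,I_d)$ and $z\sim\mathcal N(0,I_m)$ independently. A *probe of $(y,H)$* with parameters $(\nu,\alpha)$ is the pair $(D,w)$, where

$$D=\frac{F\big(y+\nu z+H(\alpha w)-H(0);\xi\big)-F\big(y+\nu z+H(-\alpha w)-H(0);\xi\big)}{2\alpha}.$$

**Lemma 3.5.** *Suppose $\mathbb E[\operatorname{Lip}(H)^2]\le\ell^2$. Then:*

*(a) $\|\mathbb E[Dw]-\mathcal Jh_\alpha(0)^\top\nabla f_\nu(y)\|\le\alpha d\ell^2/\nu$.*

*(b) $\mathbb E[D^2\varphi(w)]\le\sqrt5\,\ell^2(\mathbb E[\varphi(w)^2])^{1/2}$ for every $\varphi\ge0$. In particular, $\mathbb E\|Dw\|^2\le4d\ell^2$.*

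We also use the geometric median of means [21], written $\operatorname{MoM}(X;v,e,p)$. It draws $\mathcal O((1+v/e^2)\log(2/p))$ copies of a random vector $X$. If $\mathbb E\|X-\mathbb EX\|^2\le v$, its output is within $e$ of $\mathbb EX$ with probability at least $1-p$, in any dimension.

## 4 Algorithms for Monotone Convex SCO

This section proves the additive upper bound.

### 4.1 The Algorithms

Algorithm 1 reduces stationarity of a convex function $\phi$ to logarithmically many subproblems

$$\min_{x\in\mathbb B_r(c)}\Psi(x)\triangleq\phi(x)+\mu\|x-c\|,\qquad 0\le\mu\le1.\tag{3}$$

Each is passed to a solver $\mathcal A(c,r,\mu)$. We write $\pi(x)$ for a subgradient of $\mu\|\cdot-c\|$ at $x$.

> **Algorithm 1:** Restart$(\mathcal A,x_0)$
>
> Set $K=\lceil\log_2(8(\Delta+\delta)/(\delta\epsilon))\rceil$, $\gamma=\epsilon/(2K)$, $\rho_k=2^{K-k}\delta\epsilon/8$ and $r_k=2\rho_k/\gamma$.
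>
> **for** $k=1,\dots,K$: let $x_k=\mathcal A(x_{k-1},r_k,k\gamma)$.
>
> **Return** $x_K$.

In the monotone case we take $\phi=\Phi$ and solve (3) by Algorithm 2. Only its first estimate has a cost that depends on $\sigma$.

> **Algorithm 2:** CutCOM$(c,r,\mu;\theta,p_0)$
>
> Set $T=\lceil6d\ln(1/\theta)\rceil$, $p=\theta/T$, $b=\lceil18\theta^{-2}\ln(2/p)\rceil$, $\nu=\theta r/\sqrt m$ and $\alpha=\theta\nu/d$.
>
> Let $y_0=\operatorname{MoM}(G(c;\zeta);\sigma^2,\theta r,p_0)$ and $\mathcal C_1=\mathbb B_r(c)$.
>
> **for** $t=1,\dots,T$:
> 1. Let $x_t$ be the centroid of $\mathcal C_t$.
> 2. Let $y_t=y_0+\operatorname{MoM}(G(x_t;\zeta)-G(c;\zeta);r^2,\theta r,p)$.
> 3. Draw $b$ probes $(D_i,w_i)$ of $(y_t,G(x_t+\cdot\,;\zeta))$, each with fresh seeds. Clip each $D_i$ to $[-3/\theta,3/\theta]$ and let $v_t=\frac1b\sum_iD_iw_i$.
> 4. Let $\mathcal C_{t+1}=\{x\in\mathcal C_t:\langle v_t+\pi(x_t),x-x_t\rangle\le0\}$. If this normal vector is zero, use any nonzero one.
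> 5. Let $\hat\Psi_t=\mu\|x_t-c\|+\operatorname{MoM}(F(y_t;\xi)-F(y_0;\xi);4r^2,\theta r,p)$.
>
> **Return** an $x_t$ with the smallest $\hat\Psi_t$.

### 4.2 Convergence Analysis

We first state what the outer loop requires.

**Lemma 4.1.** *Let $\phi$ be convex with $\phi(x_0)-\inf\phi\le\Delta+\delta$. Suppose each $x_k$ in Algorithm 1 solves its subproblem to accuracy $\rho_k=\gamma r_k/2$. Then some $\bar x\in\mathbb B_{\delta/2}(x_K)$ satisfies $\operatorname{dist}(0,\partial\phi(\bar x))\le3\epsilon/4$.*

CutCOM delivers this accuracy.

**Proposition 4.2.** *Let Assumptions 3.1 and 3.3 hold, and let $\theta\le1/4$. With probability at least $1-p_0-4\theta$, Algorithm 2 solves (3) for $\phi=\Phi$ to accuracy $22\theta r$. Its number of queries is*

$$\mathcal O\Big(\frac d{\theta^2}\log^2\frac d\theta+\Big(1+\frac{\sigma^2}{\theta^2r^2}\Big)\log\frac2{p_0}\Big).$$

Combining the two gives our first main result.

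**Theorem 4.3.** *Let Assumptions 3.1–3.3 hold. Run Algorithm 1 with CutCOM, using $\theta=\gamma/44$ and $p_0=2^{k-K}/16$ in stage $k$. With probability at least $3/4$, the output is within $\delta$ of a point at which $\Phi$ has a subgradient of norm at most $\epsilon$. In particular, the algorithm succeeds. Its number of queries is*

$$\mathcal O\left(\frac{dG_f^2G_g^2\Lambda^5}{\epsilon^2}+\frac{G_f^2\sigma_0^2}{\delta^2\epsilon^2}\right).$$

### 4.3 Discussion

Under monotonicity, an error $e$ in the inner value adds only $2e$ to the subgradient inequality. It is never divided by a smoothing radius.

Cutting planes keep the number of inner estimates at $\tilde{\mathcal O}(d)$. Each cut uses only $\tilde{\mathcal O}(\theta^{-2})$ probes. The error of $v_t$ can therefore have norm of order $\theta\sqrt d$, but it is of order $\theta$ along any fixed direction, and that suffices. The proof uses centroids only to reduce volume by a constant factor, which approximate centroids [24] also do.

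Proposition 4.2 also improves the warm start of [1]. If a minimizer lies within $R$ of $x_0$, take $\mu=0$ and $r=R$. This reaches function gap $\rho$ with constant probability in $\tilde{\mathcal O}(dR^2\rho^{-2})+\mathcal O(\sigma^2\rho^{-2})$ queries, with logarithms now in $dR/\rho$. Theorem 5.2 of [1] requires $\mathcal O(dR^2\sigma^2\rho^{-4})$.

## 5 Extensions to Non-Monotone Convex SCO

We now drop Assumption 3.3 and apply Algorithm 1 to $\phi=\Phi_s$, where

$$s=\frac{\delta}{2\sqrt d+2\sqrt{2\ln(8/\epsilon)}}.$$

An inner error $e$ can now bias $\nabla\Phi_s$ by $e/s$. Removing this bias separately at every sampled point would be too expensive. We instead arrange the points in a tree, so that nearby points share most of their inner samples.

### 5.1 The Algorithm

Fix a point $x$ and a tolerance $\theta\in(0,1/4]$. Let $n$ be the least positive integer with $9\sqrt n\,2^{-n/2}\le\theta/4$. Put

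$$s_k^2=\frac{2^{-k}s^2}{1-2^{-n}}\quad(1\le k\le n),\qquad \nu=\frac{\theta s}{4\sqrt m},\qquad\alpha=\frac{\theta\nu}{120n^3d}.$$

**Chains.** A *chain of level $i$* has points $p_0=x$ and $p_k=p_{k-1}+s_ku_k$, where the $u_k\sim\mathcal N(0,I_d)$ are independent. Thus $p_n\sim\mathcal N(x,s^2I_d)$. It also has independent batches $S_0,\dots,S_n$ of inner seeds, with sizes

$$b_0=2^i\lceil1+\sigma^2/s^2\rceil,\qquad b_k=d\,2^{(i-k)_+}\quad(k\ge1).$$

Let $\bar G^k$ be the average of $G(\cdot;\zeta)$ over $S_k$, and let $\zeta_k$ be uniform on $S_k$. Define

$$Y=\bar G^0(p_0)+\sum_{k=1}^n\big[\bar G^k(p_k)-\bar G^k(p_{k-1})\big],$$

$$H(a)=G(p_1+a;\zeta_1)+\sum_{k=2}^n\big[G(p_k+a;\zeta_k)-G(p_{k-1}+a;\zeta_k)\big].$$

The chain's estimate $\hat W$ is the average of $Dw$ over $d$ probes of $(Y,H)$, drawn independently given the chain.

**Trees.** For $0\le j\le n$, the *$j$-tree* has depth $n$. Nodes of depth less than $j$ have two children, and the other internal nodes have one. The root carries $S_0$, and each node of depth $k\ge1$ carries its own $u_k$ and $S_k$. Each of the $2^j$ root-to-leaf paths is then a chain.

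Let $A_{j,i}$ be the average of $\hat W$ over these paths when the batches have level $i$. The estimator is

$$v(x)=A_{0,0}+\sum_{j=1}^n2^jI_j\,(A_{j,j}-A_{j,j-1}),\qquad I_j\sim\operatorname{Bernoulli}(2^{-j}).\tag{4}$$

The two averages in the $j$th term share their Gaussian increments, and all other randomness is independent. The $j$th term is computed only if $I_j=1$.

> **Algorithm 3:** BranchCOM$(c,r,\mu;\theta)$
>
> Set $V=450n^3$, $T=\lceil V/\theta^2\rceil$, $\eta=r\theta/V$ and $x_1=c$.
>
> **for** $t=1,\dots,T$: let $x_{t+1}$ be the projection of $x_t-\eta(v(x_t)+\pi(x_t))$ onto $\mathbb B_r(c)$.
>
> **Return** $\frac1T\sum_{t=1}^Tx_t$.

### 5.2 Convergence Analysis

The key property of (4) does not require convexity.

**Proposition 5.1.** *Under Assumption 3.1, computing $v(x)$ takes $\mathcal O(n^2d+n\sigma^2/s^2)$ queries in expectation. There is a random vector $\tilde v$ with*

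$$\mathbb E\tilde v=\nabla\Phi_s(x),\qquad\mathbb E\|\tilde v-\nabla\Phi_s(x)\|^2\le444n^3,\qquad\mathbb E\|v(x)-\tilde v\|\le\theta.$$

This yields the second upper bound.

**Theorem 5.2.** *Let Assumptions 3.1 and 3.2 hold. Run Algorithm 1 with BranchCOM and $\theta=\gamma/(48K)$, and abort if the query count exceeds eight times its expectation. The algorithm succeeds, and its number of queries is*

$$\tilde{\mathcal O}\left(\frac{dG_f^2G_g^2}{\epsilon^2}+\frac{dG_f^2\sigma_0^2}{\delta^2\epsilon^2}\right).$$

## 6 Lower Bounds

In this section $\epsilon\le L/150$, $\Delta\ge100\delta\epsilon$ and $m\ge2d+1$, and $c_0>0$ is an absolute constant. Algorithms may be randomized and adaptive, and they make at most $N\ge1$ queries.

**Theorem 6.1.** *Suppose an algorithm succeeds on every instance satisfying Assumptions 3.1 and 3.2 in which $f$ is convex and non-decreasing and each $G(\cdot;\zeta)$ is convex. Then*

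$$N\ge c_0\,\frac{dG_f^2G_g^2}{\epsilon^2}\qquad\text{and}\qquad N\ge c_0\,\frac{G_f^2\sigma_0^2}{\delta^2\epsilon^2}.$$

*The second bound holds even if queries also return subdifferentials.*

Removing the word "non-decreasing" multiplies the second bound by nearly $d$.

**Theorem 6.2.** *Suppose an algorithm succeeds on every instance satisfying Assumptions 3.1 and 3.2 in which $f$ and each $G(\cdot;\zeta)$ are convex. Then, even if queries also return subdifferentials,*

$$N\ln(24N)\ge c_0\,\frac{dG_f^2\sigma_0^2}{\delta^2\epsilon^2}.$$

The instance behind Theorem 6.2 violates Assumption 3.3 in a single coordinate. That coordinate of $G$ is deterministic, and $f$ is linear in it.

## 7 Conclusion

We determined the gradient-free complexity of Goldstein stationarity in convex nonsmooth SCO up to logarithmic factors. The costs of the dimension and of the inner noise add under monotonicity and multiply without it.

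Our results count queries in exact arithmetic, and the probes use polynomially small difference steps. We have not evaluated the methods numerically. The exact logarithmic factors remain open.

---

Appendix A proves the lemmas common to both methods. Appendices B and C analyze CutCOM and BranchCOM, and Appendix D proves the lower bounds. We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

## A Supporting Lemmas

We use the following standard facts. The first is from [22]; for the others see [23].

- **Grünbaum's inequality.** A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e\le e^{-1/3}$ of its volume.
- **Bernstein's inequality.** Suppose $\mathbb E|X|^k\le\frac{k!}2vB^{k-2}$ for all $k\ge2$. Then the mean of $b$ independent copies differs from $\mathbb EX$ by more than $t$ with probability at most $2\exp(-bt^2/(2v+2Bt))$.
- **Gaussian inequalities.** For $w\sim\mathcal N(0,I_d)$, we have $\operatorname{Var}\psi(w)\le\mathbb E\|\nabla\psi(w)\|^2$ and $\mathbb P(\|w\|>\sqrt d+t)\le e^{-t^2/2}$.
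- **Spherical caps.** For $v$ uniform on the unit sphere of $\mathbb R^d$ and fixed $x$, we have $\mathbb P(|\langle v,x\rangle|>\tau\|x\|)\le2e^{-d\tau^2/2}$.

### A.1 Proof of Lemma 3.5

(a) Let $\lambda=\nabla f_\nu(y)$. Averaging over $z$ and $\xi$ replaces $F$ by $f_\nu$, whose gradient is $1/\nu$-Lipschitz. Expanding at $y$ and then averaging over $H$ gives

$$\mathbb E[D\mid w]=\frac{\langle\lambda,h(\alpha w)-h(-\alpha w)\rangle}{2\alpha}+X,\qquad|X|\le\frac{\alpha\ell^2\|w\|^2}{2\nu}.$$

Multiply by $w$ and take expectations. By (2), the first term gives $\mathcal Jh_\alpha(0)^\top\lambda$. By (2) and $\mathbb E\|w\|^4\le3d^2$, the second has norm at most $\alpha d\ell^2/\nu$.

(b) Fix $z$, $\xi$ and $H$. As a function of $w$, $D$ is odd and $M$-Lipschitz, where $M=\operatorname{Lip}(F(\cdot;\xi))\operatorname{Lip}(H)$. The Gaussian variance inequality gives $\mathbb E_wD^2\le M^2$ and $\operatorname{Var}_w(D^2)\le4M^4$. Hence $\mathbb E_wD^4\le5M^4$. Apply Cauchy–Schwarz in $w$, and then use $\mathbb EM^2\le\ell^2$. ∎

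### A.2 Proof of Lemma 4.1

Define

$$\mathcal E_\mu(x)=\sup_u\{\phi(x)-\phi(u)-\mu\|u-x\|\}.$$

Suppose $\mathcal E_\mu(x)\le\rho$ with $\rho>0$. Then $\phi(u)+(\mu+\rho/r)\|u-x\|>\phi(x)$ whenever $\|u-x\|>r$. Consequently,

$$\phi+(\mu+\rho/r)\|\cdot-x\|\ \text{ has a global minimizer in }\mathbb B_r(x).\tag{5}$$

We show by induction that $\mathcal E_{k\gamma}(x_k)\le\rho_k$. For $k=0$ this holds because $\rho_0\ge\Delta+\delta$.

Assume it for $k-1$. Since $\rho_{k-1}/r_k=\gamma$, (5) shows that the minimum of the $k$th subproblem is a global minimum. Thus for every $u$,

$$\phi(x_k)-\phi(u)\le\rho_k+k\gamma\big(\|u-x_{k-1}\|-\|x_k-x_{k-1}\|\big)\le\rho_k+k\gamma\|u-x_k\|.$$

This completes the induction.

At the end, $\mathcal E_{\epsilon/2}(x_K)\le\delta\epsilon/8$. By (5) with $r=\delta/2$, some $\bar x\in\mathbb B_{\delta/2}(x_K)$ minimizes $\phi+\frac{3\epsilon}4\|\cdot-x_K\|$ globally. Its optimality condition proves the lemma. ∎

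## B Convergence Analysis of Algorithm 2

The following lemma is the only place where monotonicity is needed beyond convexity of $\Phi$.

**Lemma B.1.** *Under Assumption 3.3, the vector $q=\mathcal Jg_\alpha(x)^\top\nabla f_\nu(y)$ satisfies, for all $u$,*

$$\Phi(u)\ge\Phi(x)+\langle q,u-x\rangle-2\|y-g(x)\|-\nu\sqrt m-2\alpha\sqrt d.$$

*Proof.* Let $\lambda=\nabla f_\nu(y)$, so that $\|\lambda\|\le1$. The function $f_\nu$ is convex and satisfies $f\le f_\nu\le f+\nu\sqrt m$. Therefore

$$\begin{aligned}\Phi(u)+\nu\sqrt m&\ge f(y)+\langle\lambda,g(u)-y\rangle\\&\ge\Phi(x)+\langle\lambda,g_\alpha(u)-g_\alpha(x)\rangle-2\|y-g(x)\|-2\alpha\sqrt d.\end{aligned}$$

We have $\lambda_i\ge0$ whenever $g_i$ is not affine. Hence $\langle\lambda,g_\alpha(\cdot)\rangle$ is convex, and its gradient at $x$ is $q$. ∎

### B.1 Proof of Proposition 4.2

Let $x^*$ solve (3). For the analysis only, draw $u$ uniformly from $(1-\theta)x^*+\theta\,\mathbb B_r(c)$, independently of the algorithm. Since $\Psi$ is 2-Lipschitz, $\Psi(u)\le\Psi(x^*)+4\theta r$. By Grünbaum's inequality,

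$$\mathbb P(u\in\mathcal C_{T+1})\le e^{-T/3}\theta^{-d}\le\theta.$$

**Accuracy of one cut.** Let $q_t=\mathcal Jg_\alpha(x_t)^\top\nabla f_\nu(y_t)$. Condition on $u$ and on everything before the probes of step $t$. The unit vector $a$ along $u-x_t$ is then fixed. Put $B=3/\theta$ and $X=\operatorname{clip}(D)\langle w,a\rangle$.

Clipping changes $D$ by at most $D^2/B$. Lemma 3.5 with $\ell=1$ therefore gives

$$|\mathbb EX-\langle q_t,a\rangle|\le\alpha d/\nu+\sqrt5/B\le2\theta.$$

For $k\ge2$, it also gives

$$\mathbb E|X|^k\le B^{k-2}\sqrt{5\,(2k-1)!!}\le3\,k!\,B^{k-2}.$$

Apply Bernstein's inequality with $v=6$. With probability at least $1-p$, we have $|\langle v_t-q_t,a\rangle|\le3\theta$, and so

$$|\langle v_t-q_t,u-x_t\rangle|\le6\theta r.\tag{6}$$

**The good event.** If step 2 is accurate, then $\|y_t-y_0\|\le2r$, so the variance bound in step 5 is valid. A union bound shows that the following hold together with probability at least $1-p_0-3Tp-\theta=1-p_0-4\theta$:

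- every median of means is accurate;
- (6) holds for every $t$;
- $u\notin\mathcal C_{T+1}$.

On this event, $\|y_t-g(x_t)\|\le2\theta r$. The error terms in Lemma B.1 then total at most $6\theta r$.

Since $u$ was removed, some $t$ has $\langle v_t+\pi(x_t),u-x_t\rangle\ge0$. For this $t$, Lemma B.1 and (6) give

$$\Psi(x_t)\le\Psi(u)+12\theta r\le\Psi(x^*)+16\theta r.$$

Every score $\hat\Psi_t$ is within $3\theta r$ of $\Psi(x_t)-f(y_0)$. The returned point therefore has error at most $22\theta r$.

Each iteration uses $\mathcal O(\theta^{-2}\log(2/p))$ queries. Adding the cost of $y_0$ gives the stated count. ∎

### B.2 Proof of Theorem 4.3

The failure probabilities of the stages sum to at most $1/8+4K\theta<1/4$. Since $22\theta r_k=\rho_k$, Lemma 4.1 gives the stationarity claim.

We have $K=\mathcal O(\Lambda)$ and $\theta=\epsilon/(88K)$. The first terms in Proposition 4.2 thus total $\mathcal O(d\Lambda^5/\epsilon^2)$. The remaining terms total

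$$\mathcal O\Big(\sum_{k=1}^K\Big(1+\frac{4^{k-K}\sigma^2}{\delta^2\epsilon^2}\Big)(K-k+1)\Big)=\mathcal O\Big(K^2+\frac{\sigma^2}{\delta^2\epsilon^2}\Big).$$

Undoing the normalization proves the theorem. ∎

## C Convergence Analysis of Algorithm 3

We compare each chain with a smoothed version of itself. By Jensen's inequality, the smoothed components $G_\alpha(\cdot;\zeta)$ satisfy Assumption 3.1. Let $Y_\alpha$ be $Y$ with $G$ replaced by $G_\alpha$, and let $h=\mathbb E[H\mid\text{chain}]$. Define

$$\tilde\Phi=f_\nu\circ g_\alpha,\qquad W=\mathcal Jh_\alpha(0)^\top\nabla f_\nu(Y_\alpha),\qquad Z=W-\nabla\tilde\Phi(p_n).$$

Put $\ell^2=\mathbb E[\operatorname{Lip}(H)^2\mid\text{chain}]$. Then $\mathbb E\ell^2\le4n^2$ and $\|W\|\le\ell$, so $\|Z\|_{L^2}\le3n$.

The error $Z$ need not be small. However, its conditional mean given the early part of the chain is small.

**Lemma C.1.** *For a chain of level $i$, let $\mathcal F_k$ be generated by $u_1,\dots,u_k$ and $S_0,\dots,S_k$. For $0\le k<n$,*

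$$\big\|\mathbb E[Z\mid\mathcal F_k]\big\|_{L^2}\le9\sqrt n\,2^{(k-i)/2}.$$

*Proof.* Let $\Gamma=f_\nu(Y_\alpha)-\tilde\Phi(p_n)$. For fixed batches, $\Gamma$ is a smooth Lipschitz function of the increments $s_1u_1,\dots,s_nu_n$. Write $\partial_l\Gamma$ for its gradient in the $l$th increment. Shifting the first increment by $a$ changes $Y_\alpha$ by $h_\alpha(a)-h_\alpha(0)$. Hence $Z=\partial_1\Gamma$.

Given the points, the errors of the $n+1$ terms in $Y_\alpha$ are independent and centered. For $l\ge1$ we have $d/b_l\le2^{l-i}$ and $2^{-l}s^2\le s_l^2\le2^{1-l}s^2$. It follows that

$$\mathbb E\Gamma^2\le\mathbb E\|Y_\alpha-g_\alpha(p_n)\|^2\le\frac{\sigma^2}{b_0}+\sum_{l=1}^n\frac{ds_l^2}{b_l}\le3ns^22^{-i}.$$

Gaussian integration by parts gives

$$\mathbb E[\partial_{k+1}\Gamma\mid\mathcal F_k]=\mathbb E[\Gamma u_{k+1}\mid\mathcal F_k]/s_{k+1}.$$

By (2), applied conditionally, the $L^2$ norm of this vector is at most $\sqrt{6n}\,2^{(k-i)/2}$.

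It remains to compare $\partial_1\Gamma$ with $\partial_{k+1}\Gamma$. For $1\le l<n$, adding a vector to increment $l$ and subtracting it from increment $l+1$ moves only $p_l$. Thus

$$\partial_l\Gamma-\partial_{l+1}\Gamma=\big(\mathcal J\bar G^l_\alpha(p_l)-\mathcal J\bar G^{l+1}_\alpha(p_l)\big)^\top\nabla f_\nu(Y_\alpha).$$

Given $p_l$, the two Jacobians are independent and have the same mean. A single sample Jacobian has expected squared Frobenius norm at most $d$. Since $\|\nabla f_\nu\|\le1$,

$$\mathbb E\|\partial_l\Gamma-\partial_{l+1}\Gamma\|^2\le d/b_l+d/b_{l+1}\le3\cdot2^{l-i}.$$

Summing the $L^2$ norms over $l\le k$ gives at most $6\cdot2^{(k-i)/2}$. Finally, $\sqrt{6n}+6\le9\sqrt n$. ∎

**Lemma C.2.** *Let $\bar Z$ be the average of $Z$ over the leaves of a $j$-tree with batches of level $i\ge j-1$. Then $\mathbb E\|\bar Z\|^2\le90n^22^{-j}$.*

*Proof.* Consider two leaves whose last common ancestor has depth $k<j$. Given their common history, their errors $Z,Z'$ are independent and identically distributed. Lemma C.1 gives

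$$\mathbb E\langle Z,Z'\rangle=\mathbb E\|\mathbb E[Z\mid\mathcal F_k]\|^2\le81n\,2^{k-i}.$$

Such pairs form a fraction $2^{-k-1}$ of all ordered pairs, and identical pairs form a fraction $2^{-j}$. Hence

$$\mathbb E\|\bar Z\|^2\le81nj\,2^{-i-1}+9n^22^{-j}\le90n^22^{-j}.\qquad∎$$

### C.1 Proof of Proposition 5.1

**Cost.** In a $j$-tree with batches of level at most $j$, the root costs $\mathcal O(2^j(1+\sigma^2/s^2))$ queries. Each further depth costs at most $2^{j+1}d$, and all the probes together cost $\mathcal O(2^jnd)$. Multiplying by $2^{-j}$ and summing over $j$ gives the expected cost.

**Decomposition.** At each leaf write $\hat W=W+\chi+e$, where $\chi=\hat W-\mathbb E[\hat W\mid\text{tree}]$. Given the tree, the vectors $\chi$ are independent and centered. Lemma 3.5(b) gives $\mathbb E\|\chi\|^2\le4\mathbb E\ell^2\le16n^2$.

Lemma 3.5(a) and the smoothness of $f_\nu$ give

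$$\|e\|\le\big(\alpha d\ell^2+\ell\,\|Y_\alpha-Y\|\big)/\nu.$$

Since $\|Y_\alpha-Y\|_{L^2}\le3n\alpha\sqrt d$, we obtain $\mathbb E\|e\|\le10n^2d\alpha/\nu$.

Let $v^\circ$ and $A^\circ_{j,i}$ be defined as in (4), with $\hat W$ replaced by $W+\chi$. Then

$$\mathbb E\|v(x)-v^\circ\|\le30n^3d\alpha/\nu=\theta/4.$$

**Variance.** In $A^\circ_{j,j}-A^\circ_{j,j-1}$ the terms $\nabla\tilde\Phi(p_n)$ cancel, because the two trees have the same points. By Lemma C.2,

$$\mathbb E\|A^\circ_{j,j}-A^\circ_{j,j-1}\|^2\le4(90+16)n^22^{-j}.$$

Also $\mathbb E\|A^\circ_{0,0}\|^2\le20n^2$. The terms of $v^\circ$ are independent, so

$$\mathbb E\|v^\circ-\mathbb Ev^\circ\|^2\le20n^2+424n^3\le444n^3.$$

**Bias.** The law of a chain depends on its level but not on the branching. The means in $v^\circ$ therefore telescope to $\mathbb EW$ for a chain of level $n$. Lemma C.1 with $k=0$ and $i=n$ gives

$$\|\mathbb Ev^\circ-\nabla\tilde\Phi_s(x)\|\le\theta/4.$$

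Moreover, $|\tilde\Phi-\Phi|\le\nu\sqrt m+\alpha\sqrt d\le\theta s/2$. By (2), $\|\nabla\tilde\Phi_s-\nabla\Phi_s\|\le\theta/2$.

The vector $\tilde v=v^\circ-\mathbb Ev^\circ+\nabla\Phi_s(x)$ now has all the stated properties. ∎

### C.2 Proof of Theorem 5.2

The function $\phi=\Phi_s$ is convex and satisfies $\Phi\le\phi\le\Phi+\delta$. Thus Lemma 4.1 applies to it.

Consider one stage, with solution $x^*$. Put $\tilde q_t=\tilde v_t+\pi(x_t)$. Its conditional mean is a subgradient of $\Psi$ at $x_t$, and $\mathbb E\|\tilde q_t\|^2\le V$. Projection is nonexpansive and the ball has diameter $2r$, so

$$\|x_{t+1}-x^*\|^2\le\|x_t-\eta\tilde q_t-x^*\|^2+4r\eta\,\|v(x_t)-\tilde v_t\|.$$

Expand the square, sum over $t$ and use convexity. The expected error of the averaged iterate is at most

$$\frac{r^2}{2\eta T}+\frac{\eta V}2+2r\theta\le3\theta r.$$

By Markov's inequality, the error exceeds $\gamma r/2$ with probability at most $1/(8K)$. The algorithm aborts with probability at most $1/8$. So with probability at least $3/4$, some $\bar x\in\mathbb B_{\delta/2}(x_K)$ has $\|\nabla\Phi_s(\bar x)\|\le3\epsilon/4$.

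The event $\{s\|w\|\le\delta/2\}$ has probability at least $1-\epsilon/8$. The mean of $\nabla\Phi(\bar x+sw)$ conditioned on this event belongs to $\partial_\delta\Phi(x_K)$. It is within $\epsilon/4$ of $\nabla\Phi_s(\bar x)$. Hence $x_K$ is $(\delta,\epsilon)$-Goldstein stationary.

The total cost is $\mathcal O(Kn^3\theta^{-2}(n^2d+n\sigma^2/s^2))$. Substituting $K,n=\mathcal O(\Lambda)$, $\theta=\epsilon/(96K^2)$ and $s^{-2}=\mathcal O(d\Lambda/\delta^2)$ proves the theorem. ∎

## D Proofs of the Lower Bounds

Take $x_0=0$, and put $R=10\delta$ and $M(x)=(\|x\|-R)_+$. Unused inner coordinates are set to zero and ignored by $f$. For the bounds involving $\sigma$ we may assume $\sigma>0$.

### D.1 Proof of Theorem 6.1

**The dimension term.** We adapt the linear construction of [13]. Let $a=60\epsilon\le0.4$ and $e=\mathbf 1/\sqrt d$. For $v\in\{\pm1\}^d$, put $\vartheta=av/\sqrt d$ and define

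$$G(x)=\tfrac13\big(x,\ M(x)-\langle e,x\rangle\big),\qquad F(y,y';\xi)=\tfrac12\big(\langle e+\vartheta+\xi,y\rangle+y'\big),$$

where $\xi\sim\mathcal N(0,I_d/d)$. Assumption 3.1 holds, $G$ is convex, and $f$ is linear with nonnegative coefficients. The objective is $\Phi(x)=\frac16(\langle\vartheta,x\rangle+M(x))$, with initial gap $100\delta\epsilon$.

Suppose $x$ is Goldstein stationary. Then some $q\in\partial_\delta M(x)$ satisfies $\|\vartheta+q\|\le\|\vartheta\|/10$. Thus $q\ne0$, which forces $\|x\|\ge9\delta$.

The angle between $q$ and $x$ is at most $\arcsin(1/9)$. The angle between $q$ and $-v$ is at most $\arcsin(1/10)$. Therefore

$$\big\|x/\|x\|+v/\sqrt d\big\|^2\le0.05.$$

So $-\operatorname{sign}(x)$ differs from $v$ in at most $0.05d$ coordinates. A successful algorithm thus makes at most $0.3d$ sign errors in expectation.

Inner queries reveal nothing about $v$. An outer query reveals $\langle\vartheta+\xi,y\rangle$. By linearity, we may assume that $y$ is either zero or a unit vector orthogonal to all earlier queries with the same seed. In the latter case, the answer has conditional law $\mathcal N(\langle\vartheta,y\rangle,1/d)$.

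Let $P_v$ be the law of the transcript, and let $v^{(i)}$ be $v$ with coordinate $i$ flipped. One query contributes $2a^2y_i^2$ to the divergence between $P_v$ and $P_{v^{(i)}}$. The chain rule gives

$$\sum_{i=1}^d\operatorname{KL}(P_v\|P_{v^{(i)}})\le2a^2N.$$

By the inequalities of Pinsker and Jensen, the average total variation distance between these pairs is at most $a\sqrt{N/d}$. For uniform $v$, the expected fraction of sign errors is therefore at least $\frac12(1-a\sqrt{N/d})$. Hence $N\ge0.16\,d/a^2$.

**The noise term.** Let

$$f(y)=\max\{y_1,y_2\},\qquad G(x;\zeta)=(2\epsilon x_1-\zeta,\ \zeta-2\epsilon x_1),\qquad\zeta\sim\mathcal N(\pm4\delta\epsilon,\sigma^2/2).$$

The two objectives are $2\epsilon|x_1\mp2\delta|$, and their sets of Goldstein stationary points are disjoint.

Even if the seeds themselves are revealed, the divergence between the two transcripts is at most $64N\delta^2\epsilon^2/\sigma^2$. Success requires total variation distance at least $1/2$. Pinsker's inequality gives $N\ge\sigma^2/(128\delta^2\epsilon^2)$. ∎

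### D.2 Proof of Theorem 6.2

Put $\tau=\sqrt{2\ln(24N)/d}$. If $\tau>1/10$, then $d<200\ln(24N)$, and the claim follows from the noise term of Theorem 6.1. We therefore assume $\tau\le1/10$.

**The instance.** Let $v,w$ be independent uniform unit vectors in $\mathbb R^d$, and put $\beta=2\tau R$. Define

$$l(x)=\langle v,x\rangle-\beta,\qquad Q(x)=\max\{l(x),M(x)\},\qquad M'(y)=(\|y\|-2\beta)_+.$$

On $\mathbb R^d\times\mathbb R^d\times\mathbb R$, let

$$f^0(x,y,q)=\max\big\{M'(y),\ \ M(x)-\langle v,x\rangle+\langle w,y\rangle-\beta,\ \ \|x\|-R+Q(x)+M'(y)\big\}-q.$$

Let $\zeta\sim\operatorname{Bernoulli}(p)$ with $p=\min\{1,(18\epsilon\beta/\sigma)^2\}$, and let

$$G^0(x;\zeta)=\big(x,\ 2\beta\zeta w/p,\ Q(x)\big).$$

The instance is $G=9\epsilon\,G^0$ and $F=f=3\epsilon\,f^0(\cdot/(9\epsilon))$.

Both layers are convex. The function $f^0$ is $\sqrt6$-Lipschitz and $G^0$ is $\sqrt2$-Lipschitz. The variance of $G$ is at most $\sigma^2$. So Assumption 3.1 holds.

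Now substitute the mean $(x,2\beta w,Q(x))$ of $G^0$ into $f^0$. Using $\max\{0,M-l\}=Q-l$, we obtain

$$\frac{\Phi(x)}{3\epsilon}=\max\{0,\ M(x)-l(x),\ \|x\|-R+Q(x)\}-Q(x)=\max\{-l(x),\ \|x\|-R\}.$$

Thus $\Phi$ is convex. Its initial gap is $3\epsilon(R+\beta)/2\le18\delta\epsilon$.

Call $x$ *typical* if $|\langle v,x\rangle|\le\tau\|x\|$, and call $y$ typical if $|\langle w,y\rangle|\le\tau\|y\|$.

**Typical points are not stationary.** If $\|x\|<4\delta$, then $\nabla\Phi=-3\epsilon v$ throughout $\mathbb B_\delta(x)$.

Otherwise, every element of $\partial_\delta\Phi(x)/(3\epsilon)$ is a convex combination of $-v$ and of unit vectors within $\arcsin(1/4)\le0.26$ of $x/\|x\|$. For typical $x$, the segment from $-v$ to $x/\|x\|$ stays at distance at least $\sqrt{(1-\tau)/2}\ge0.67$ from the origin. Hence

$$\operatorname{dist}(0,\partial_\delta\Phi(x))\ge3\epsilon(0.67-0.26)>\epsilon.$$

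**Typical queries reveal nothing.** For typical $x$ and $y$,

$$|\langle v,x\rangle|\le\beta/2+\tau M(x),\qquad|\langle w,y\rangle|\le2\tau\beta+\tau M'(y).$$

It follows that $l(x)<M(x)$. It also follows that the middle term in $f^0$ is strictly less than $2M(x)+M'(y)$. When $Q=M$, that quantity is the maximum of the other two terms.

Strict inequalities persist in a neighborhood. So near a typical query,

$$f^0(x,y,q)=2M(x)+M'(y)-q,\qquad G^0(x;0)=(x,0,M(x)).\tag{7}$$

The right-hand sides do not depend on $v$ or $w$.

**Coupling.** Run the algorithm for at most $N$ queries against the rescaled right-hand sides of (7). This run is independent of $v$, $w$ and the values of the seeds.

Its queries and output contain at most $2N+1\le3N$ vectors of type $x$ or $y$. The probability that one of them is not typical is at most $6Ne^{-d\tau^2/2}=1/4$. The probability that a queried seed equals 1 is at most $Np$.

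Outside these two events, the run on the true instance is identical, including any subdifferentials returned. Its output is then typical, and so it is not stationary. Success therefore requires $3/4\le1/4+Np$, that is,

$$\frac12\le Np\le\frac{N(360\,\tau\delta\epsilon)^2}{\sigma^2}=\frac{2\cdot360^2\,N\ln(24N)\,\delta^2\epsilon^2}{d\sigma^2}.$$

Rearranging and undoing the normalization proves the theorem. ∎
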